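# Optimal Inversion of Flow Samplers: Order $2s$ with One Evaluation per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Editing a real image with a flow model starts by inverting an $N$-step Euler sampler. Uni-Inv (Jiao et al., 2025) does this with $N+1$ velocity evaluations. For Lipschitz fields its local error is $O(h^3)$ and its global error is $O(h^2)$, where $h=1/N$. We improve this guarantee and prove matching lower bounds. First, if the field has $s-1$ Lipschitz derivatives, a noise-shaped predictor attains local error $O(h^{2s+1})$ and global error $O(h^{2s})$ with $N+O(1)$ evaluations. Classical predictor-corrector analysis gives global error $O(h^{s+1})$. Second, spending $j\le N/2$ extra evaluations at random divides the global error by a factor of order $\sqrt j$. Under the assumptions of Uni-Inv alone, any fixed relative overhead therefore gives error $O(h^{5/2})$. These bounds are dimension-free, and in high dimension they are optimal among all adaptive randomized algorithms. Finally, for $\beta N$ evaluations with non-integer $\beta>1$, in any sufficiently large fixed dimension, the optimal order is exactly $s\lceil\beta\rceil$ for deterministic algorithms and $s\lceil\beta\rceil+\frac12$ for randomized ones.

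| Field | Evaluations | Earlier bound | Deterministic | Randomized |
|---|---|---|---|---|
| Lipschitz ($s=1$) | $N+j$, $1\le j\le N/2$ | $h^2$ | $h^2$ | $h^2/\sqrt j$ |
| Lipschitz derivative ($s=2$) | $N+6$ | $h^3$ | $h^4$ | $h^4$ |
| Any $s$ | $N+s(2s-1)$ | $h^{s+1}$ | $h^{2s}$ | $h^{2s}$ |
| Any $s$ | $\beta N$, $1<\beta<2$ | $h^{s+1}$ | $h^{2s}$ | $h^{2s+1/2}$ |
| Any $s$, fixed dimension | $\beta N$, $1<\beta\notin\mathbb N$ | $h^{s+\lfloor\beta\rfloor}$ | $h^{s\lceil\beta\rceil}$ | $h^{s\lceil\beta\rceil+1/2}$ |

**Table 1: Global error of inversion and reconstruction.** The earlier bounds come from Uni-Inv and from classical predictor-corrector analysis. Every entry in the last two columns has a matching lower bound in sufficiently large dimension.

## 1 Introduction

Flow models generate data by integrating a learned velocity field (Lipman et al., 2023; Liu et al., 2023). Training-free editing needs the reverse operation: given an image, find the noise that the sampler maps to it. Sampling is explicit, but each reversed step is an implicit equation, and each attempt to solve it costs a network evaluation.

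Jiao et al. (2025) predict the solution from the previous velocity and correct it once. Their Proposition 4.1 bounds the local error of this method, Uni-Inv, by $O(h^3)$. It does not address how accurate an inversion can be at a given cost. We answer this question by using two kinds of cancellation between steps:

1. *Cancellation by shaping.* The prediction error of a step is known once the step is complete. The next few evaluation points can be displaced to cancel its effect, without evaluating a Jacobian.
2. *Cancellation by sampling.* A single local error can be measured with $O(1)$ evaluations. Measuring a few at random removes the bias of the others.

The first raises the order from $s+1$ to $2s$. The second adds half an order, even for fields that are only Lipschitz. We then construct fields on which no algorithm does better. The results are theoretical, and all proofs are in the appendix.

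## 2 Related Work

**Inversion.** AIDI (Pan et al., 2023) and ReNoise (Garibi et al., 2024) solve each implicit step by fixed-point iteration. Uni-Inv and the amortized solver of SteerFlow (Dao et al., 2026) use one warm-started iteration per step. Chen et al. (2025) reuse the preceding prediction error and analyze it under a Gaussian error model. RF-Solver (Wang et al., 2024) and FireFlow (Deng et al., 2024) integrate the underlying ODE to higher order, while EDICT (Wallace et al., 2023) changes the sampler to make it invertible. We keep the Euler sampler fixed and determine the worst-case cost of inverting it.

**Numerical analysis.** In the classical analysis of predictor-corrector methods, each correction gains one power of $h$ (Lambert, 1991). With $K$ evaluations per step, this gives order $s+K$ on our class. Our error feedback is borrowed from sigma-delta quantization (Daubechies & DeVore, 2003). Measuring local errors after post-processing follows the idea of effective order (Butcher, 1969). Monte Carlo correction is known to gain half an order for initial value problems, where the optimal randomized order is $s+\frac12$ (Heinrich & Milla, 2008; Daun, 2011). We apply that idea to a discrete target, for which higher orders are possible.

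**Lower bounds.** Oracle lower bounds are known for one contraction (Jang & Ryu, 2026) and for one linear system (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). Our problem has $N$ coupled equations sharing a budget, and the constant in that budget determines the exponent. We use the Gaussian conditioning argument for matrix-vector queries (Sun et al., 2019) and random-sign perturbations in the style of Bakhvalov (1959).

## 3 Background

### 3.1 Flow Matching and Inversion

Let $v:\mathbb R^d\times[0,1]\to\mathbb R^d$ be the velocity field and let $t_i=ih$. The Euler sampler $\mathcal S$ maps noise $Z_N$ to data $Z_0$ by

$$Z_{i-1}=Z_i-h\,v(Z_i,t_i),\qquad i=N,\dots,1. \tag{1}$$

Suppose $v$ is $L$-Lipschitz and $hL\le\frac12$. Then step $i$ has a unique inverse $\Phi_i$, and $\Phi_i-\mathrm{id}$ is $2hL$-Lipschitz. Each step (1) changes distances by a factor in $[1-hL,1+hL]$, so

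$$e^{-2L}\|\widehat Z-Z_N\|\le\|\mathcal S(\widehat Z)-Z_0\|\le e^{L}\|\widehat Z-Z_N\|.$$

All our bounds on inversion error therefore hold for reconstruction error too.

### 3.2 Regularity and Cost

For an integer $s\ge1$, let $\mathcal F_s$ be the class of $C^{s-1}$ fields such that $\|v(Z_0,0)\|\le L$ and $v,Dv,\dots,D^{s-1}v$ are $L$-Lipschitz in $(z,t)$. Norms are Euclidean or induced operator norms. The hypotheses of Jiao et al. (a Lipschitz field and trajectories of bounded speed) place $v$ in $\mathcal F_1$ for a suitable $L$.

An algorithm with budget $m$ receives $Z_0$, evaluates $v$ at no more than $m$ adaptively chosen points $(z,t)$, and returns $\widehat Z$. Its rules may be arbitrary Borel maps. Define

$$e_s^{\rm ran}(m)=\inf_{\text{algorithms}}\ \sup_{v\in\mathcal F_s}\big(\mathbb E\|\widehat Z-Z_N\|^2\big)^{1/2},$$

and define $e_s^{\rm det}(m)$ in the same way for deterministic algorithms.

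We write $m=KN+j$ with $K\ge1$. Unless stated otherwise, constants (including those in $O$, $\lesssim$ and $\asymp$) depend only on $s,K,L$, and $N$ is sufficiently large in terms of these. Forward and backward differences are denoted by $\Delta$ and $\nabla$.

## 4 Method

### 4.1 Shape-Inv

Suppose the evaluation point of step $i$ misses its target by $u_i$. To first order, this creates an error $hJ_iu_i$, where $J_i$ is the spatial Jacobian. If we deliberately miss by $-u_i$ at the next step, the total becomes $h(J_i-J_{i+1})u_i$, which is smaller by a factor of order $h$.

Our method, Shape-Inv, extends this idea to differences of order $s-1$. Put $\gamma_l=(-1)^l\binom{s-1}{l}$.

> **Algorithm 1: Shape-Inv**
>
> **Input:** field $v$, image $Z_0$, evaluation counts $k_1,\dots,k_N$.
>
> **Initial:** $y_0=Z_0$, and $u_i=0$ for $i\le0$.
>
> **For** $i=1$ **to** $N$:
> 1. $\bar y_i\leftarrow y_{i-1}-\sum_{l=1}^{s-1}\gamma_lu_{i-l}$.
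> 2. $\hat w_i\leftarrow\sum_{l=1}^s(-1)^{l+1}\binom sl w_{i-l}$ if $i>s$, and $\hat w_i\leftarrow0$ otherwise.
> 3. Repeat $k_i-1$ times: $\hat w_i\leftarrow v(\bar y_i+h\hat w_i,t_i)$.
> 4. $w_i\leftarrow v(\bar y_i+h\hat w_i,t_i)$.
> 5. $u_i\leftarrow h(w_i-\hat w_i)$ and $y_i\leftarrow y_{i-1}+hw_i$.
>
> **Output:** $y_N$.

We take $k_i=K+s$ in the first $s$ and the last $s-1$ steps. The other steps are called *interior* and have $k_i\in\{K,K+1\}$. The cheapest schedule costs $KN+j_0$ evaluations, where $j_0=s(2s-1)$.

For $s=K=1$, this schedule is Uni-Inv with its initial velocity evaluated at $t_1$. For $s=2$ and $K=1$, away from the endpoints, it replaces the Uni-Inv predictor $w_{i-1}$ by $3w_{i-1}-3w_{i-2}+w_{i-3}$. The classical analysis of that predictor needs one more derivative than ours to reach order four.

By construction,

$$y_k=y_{k-1}+h\,v\Big(y_k-\sum_{l=0}^{s-1}\gamma_lu_{k-l},\ t_k\Big). \tag{2}$$

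Since $u_i$ acts on $s$ consecutive steps, we measure its effect after those steps. For $0\le i\le N-s+1$, let the *settled state* $Y_i$ be obtained by continuing (2) from $y_i$ to index $i+s-1$, with $u_k=0$ for all $k>i$. The *local error* is

$$r_i=\Phi_{i+s-1}(Y_{i-1})-Y_i.$$

For $s=1$ we have $Y_i=y_i$, and $r_i$ is the usual one-step error.

**Proposition 4.1.** *Let $v\in\mathcal F_s$. Then $\|r_i\|\lesssim h^{2s+k_i}$ at interior steps, and $\|r_i\|\lesssim h^{2s+K}$ for $i\le s$. In particular, one evaluation per interior step gives local error $O(h^{2s+1})$.*

The proof is in Appendix A.

### 4.2 Randomized Correction

A local error is the difference of two known $s$-step recursions, so it can be computed accurately with $O(1)$ evaluations. We divide the interior steps having $k_i=K$ into consecutive groups. At the end of a group $G$, we pick $\sigma\in G$ uniformly, compute an approximation $\hat r_\sigma$ of $r_\sigma$, and add $|G|\hat r_\sigma$ to the current state. Appendix B specifies the groups and proves the following theorem.

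**Theorem 4.2.** *For all $s,K\ge1$, every dimension $d$, and $j_0\le j\le N-1$,*

$$e^{\rm det}_s(KN+j)\lesssim(N-j)\,h^{2s+K},\qquad e^{\rm ran}_s(KN+j)\lesssim\sqrt{\frac{N(N-j)}{j}}\;h^{2s+K}.$$

### 4.3 Optimality

The lower bounds allow evaluations in any order, at any times, and at any distance from the trajectory.

**Theorem 4.3.** *Let $1\le j\le N-1$ and $\tau=h^{s(K+1)+1}$. There is a constant $C$ such that the following hold.*

*(a) If $d\ge C\log\frac{2N}{N-j}$, then*

$$e_s^{\rm det}(KN+j)\gtrsim(N-j)\,\tau,\qquad e_s^{\rm ran}(KN+j)\gtrsim\sqrt{N-j}\;\tau.$$

*(b) If $s=1$ and $d\ge C\log N$, or if $K=1$ and $d\ge CN^{2s}\log N$, then*

$$e_s^{\rm ran}(KN+j)\gtrsim\sqrt{\frac{N(N-j)}{j}}\;\tau.$$

The proof is in Appendix C. When $s=1$ or $K=1$ we have $\tau=h^{2s+K}$. In these cases **both bounds of Theorem 4.2 are sharp for every admissible $j$**.

For Lipschitz fields, monotonicity in $m$ also settles the budgets $KN$ with $K\ge2$. Thus, in dimension $d\ge C\log N$, the minimax error is determined for every budget $m\ge N+1$ with $m/N$ bounded. At $m=N+1$ the rate of Uni-Inv is optimal. Randomization improves that rate as soon as $m-N\to\infty$.

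If constants may depend on the dimension, the exponents in part (a) are attained for all $s$ and $K$.

**Theorem 4.4.** *Fix $s\ge1$, a non-integer $\beta>1$, and a dimension $d\ge d_0(s,\beta,L)$. With constants depending on $s,\beta,L,d$,*

$$e_s^{\rm det}(\lfloor\beta N\rfloor)\asymp h^{s\lceil\beta\rceil},\qquad e_s^{\rm ran}(\lfloor\beta N\rfloor)\asymp h^{s\lceil\beta\rceil+1/2}.$$

*The constants do not depend on $d$ if $s=1$ or $\beta<2$.*

The proof is in Appendix D.

## 5 Conclusion

With one evaluation per step and constant overhead, each derivative of the velocity field gives two orders of inversion accuracy. A small randomized overhead gives a further half order, even under the original Lipschitz assumption. Neither rate can be improved by a dimension-free bound.

# Appendix

## A Proof of Proposition 4.1

Write $V_i=v(Z_i,t_i)$ and, for $s\ge2$, $J_i=D_zv(Z_i,t_i)$.

**Lemma A.1.** *We have $\Delta^kV=O(h^k)$ for $0\le k\le s$ and $\Delta^kZ=O(h^k)$ for $1\le k\le s+1$. If $s\ge2$, then $\Delta^kJ=O(h^k)$ for $0\le k\le s-1$. The same bounds hold for an exact inverse trajectory started at time $t_i$ within distance $1$ of $Z_i$.*

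*Proof.* The inequality $\|V_i-V_{i-1}\|\le Lh(1+\|V_i\|)$ gives $1+\|V_i\|\le e^{2L}(1+L)$. Hence $\Delta Z=O(h)$.

Suppose that $\Delta^lZ=O(h^l)$ for $1\le l\le k$, where $k\le s$. Let $p$ be the polynomial of degree at most $k$ through $k+1$ consecutive points $(t_i,Z_i)$. By Newton's formula, its derivatives of positive order are $O(1)$ between these nodes. So $t\mapsto v(p(t),t)$ has an $O(1)$-Lipschitz derivative of order $k-1$. It follows that $\Delta^kV=O(h^k)$, and $\Delta^{k+1}Z_i=h\Delta^kV_{i+1}=O(h^{k+1})$.

For $k\le s-1$, the same reasoning applies to $D_zv(p(t),t)$. The argument used only a bound on the starting velocity, which proves the last assertion. ∎

We prove a stronger form of the proposition, needed in Appendix B. **Between steps, the state $y_i$ may be shifted by arbitrary vectors whose lengths sum to $\Lambda\le h^s$.** In the definition of $r_i$, the state $Y_{i-1}$ is then taken after the shift at $i-1$, and $Y_i$ before the shift at $i$.

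**Prediction errors.** Put $U=\max_i\|u_i\|$ and $E=U+\Lambda$. By (2), the state before the shift satisfies

$$\|V_i-w_i\|\le L\big(\|Z_i-y_i\|+2^{s-1}U\big).$$

Step $i$ changes $Z-y$ by $h(V_i-w_i)$. The discrete Gronwall inequality therefore gives

$$\|Z_i-y_i\|+\|V_i-w_i\|+\|Z_{i-1}-\bar y_i\|\lesssim E. \tag{A.1}$$

The map $T_i(w)=v(\bar y_i+hw,t_i)$ is an $hL$-contraction, and $\|T_i(V_i)-V_i\|\lesssim E$. Let $\hat w_i^0$ be the value assigned in line 2. Then

$$\|u_i\|\le h(hL)^{k_i-1}\|T_i(\hat w_i^0)-\hat w_i^0\|\lesssim h^{k_i}\big(\|V_i-\hat w_i^0\|+E\big).$$

For $i\le s$ we have $\|V_i-\hat w_i^0\|=O(1)$ and $k_i=s+K$. For $i>s$, Lemma A.1 and (A.1) give

$$V_i-\hat w_i^0=\nabla^sV_i+O(E)=O(h^s+E).$$

Hence $U\lesssim h^{s+1}+hU$. For large $N$ this yields $U\lesssim h^{s+1}$ and $E\lesssim h^s$. Consequently,

$$\|u_i\|\lesssim h^{s+K}\quad(i\le s),\qquad \|u_i\|\lesssim h^{s+k_i}\quad(i>s). \tag{A.2}$$

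**Cancellation.** It remains to prove $\|r_i\|\lesssim h^s\|u_i\|$. For $s=1$ this follows from $\|r_i\|\le hL(\|r_i\|+\|u_i\|)$.

Let $s\ge2$. Run (2) twice from $y_{i-1}$ over the indices $k=i,\dots,i+s-1$. In the first run, set $u_k=0$ for $k\ge i$. Its last step has no displacement, so it ends at $\Phi_{i+s-1}(Y_{i-1})$. In the second run, set $u_k=0$ only for $k>i$. It ends at $Y_i$.

The difference $\eta_k$ of the two runs satisfies $\eta_{i-1}=0$ and

$$\eta_k=\eta_{k-1}+h\bar J_k(\eta_k+\gamma_{k-i}u_i),$$

where $\bar J_k$ is the average of $D_zv(\cdot,t_k)$ over the segment joining the two evaluation points. By (A.1) and (A.2), both points are within $O(h^s)$ of $Z_k$. Thus $\bar J_k=J_k+O(h^s)$, and Lemma A.1 gives $\Delta^l\bar J=O(h^l)$ for $l\le s-1$.

Set $P_k=(I-h\bar J_{i+s-1})^{-1}\cdots(I-h\bar J_k)^{-1}$ and $\Gamma_k=P_k\bar J_k$. Solving the recursion gives the exact identity

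$$r_i=\eta_{i+s-1}=h\sum_{l=0}^{s-1}\gamma_l\Gamma_{i+l}u_i=(-1)^{s-1}h\,(\Delta^{s-1}\Gamma_i)\,u_i.$$

We have $P_k=O(1)$ and $\Delta P_k=-h\Gamma_k$. Induction with the discrete Leibniz rule shows that $\Delta^lP$ and $\Delta^l\Gamma$ are $O(h^l)$ for $l\le s-1$. Therefore $\|r_i\|\lesssim h^s\|u_i\|$, and (A.2) completes the proof. ∎

## B Proof of Theorem 4.2

**Lemma B.1.** *Let $\Psi_1,\dots,\Psi_M$ be maps such that each $\Psi_i-\mathrm{id}$ is $(\lambda/M)$-Lipschitz. Let*

$$X_i=\Psi_i(X_{i-1}),\qquad Y_i=\Psi_i(Y_{i-1})-r_i+c_i,\qquad Y_0=X_0,$$

*and put $S_i=\sum_{k\le i}(c_k-r_k)$.*

*(i) We have $\|Y_i-X_i\|\le e^\lambda\max_{k\le i}\|S_k\|$.*

*(ii) Divide an interval $\mathcal I$ of $Q$ indices into $n\le Q$ consecutive groups of size at most $2Q/n$. Choose $\sigma_G$ independently and uniformly in each group $G$. Assume that:*

- *$\|r_i\|\le\rho$ for all $i$, and $\sum_{i\notin\mathcal I}\|r_i\|\le\rho$;*
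- *the $r_i$ with $i\in G$ are determined by the choices in earlier groups;*
- *$c_i=0$ except at the last index of each $G$, where $\big\|c_i-|G|r_{\sigma_G}\big\|\le|G|\rho/M$.*

*Then $(\mathbb E\|Y_M-X_M\|^2)^{1/2}\le7e^\lambda\rho\,Q/\sqrt n$.*

*Proof.* Summing the recursions gives

$$\|Y_i-X_i\|\le\|S_i\|+\frac\lambda M\sum_{k<i}\|Y_k-X_k\|.$$

Gronwall's inequality proves (i).

For (ii), the vectors $|G|r_{\sigma_G}-\sum_{i\in G}r_i$ are martingale differences. Their second moments sum to at most $\rho^2\sum_G|G|^2\le2\rho^2Q^2/n$. Each $S_i$ differs from their sum over the completed groups by at most $2\rho+2\rho Q/n\le4\rho Q/\sqrt n$. Apply Doob's $L^2$ inequality and (i). ∎

For Shape-Inv, take $M=N-s+1$ and $\Psi_i=\Phi_{i+s-1}$. Then $Y_0=Z_{s-1}$ and $X_M=Z_N$. By (A.2), the last $s-1$ prediction errors are $O(h^{2s+K})$. Hence $\|y_N-Y_M\|\lesssim h^{2s+K}$, and it suffices to bound $\|Y_M-X_M\|$. Let $N'=N-2s+1$ be the number of interior steps.

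**Deterministic bound.** Give $K+1$ evaluations to $j-j_0$ interior steps and $K$ to the others. The cost is $KN+j$. By Proposition 4.1,

$$\sum_i\|r_i\|\lesssim(s+N'-j+j_0)h^{2s+K}+Nh^{2s+K+1}\lesssim(N-j)h^{2s+K}.$$

Apply Lemma B.1(i) with $c_i=0$.

**Randomized bound.** Put $\nu=\min(j,N-j)$. Since $\nu\ge j(N-j)/N$, it suffices to obtain error $O\big((N-j)h^{2s+K}/\sqrt\nu\big)$. For bounded $\nu$ this follows from the deterministic bound. So assume that $\nu$ exceeds a large constant.

Take an interval $\mathcal I$ of $Q=\min(N',2(N-j))$ interior steps. Use $k_i=K$ on $\mathcal I$ and $k_i=K+1$ at the other interior steps. This leaves

$$j-j_0-(N'-Q)\ge\nu-j_0$$

unused evaluations.

To compute $\hat r_\sigma$, solve the two $s$-step recursions of Appendix A. At each step, apply $2s+K$ fixed-point iterations to the velocity, starting from zero. This costs $C_1=2s(2s+K)$ evaluations and gives $\|\hat r_\sigma-r_\sigma\|\lesssim h^{2s+K+1}$. We can therefore afford $n=\lfloor(\nu-j_0)/C_1\rfloor\asymp\nu$ groups of nearly equal size, and $n\le Q$.

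By induction over the groups, the shifts $|G|\hat r_{\sigma_G}$ have total length $O(Nh^{2s+K})\le h^s$. The stronger form of Proposition 4.1 thus applies throughout.

Each continuation step defining $Y_i$ has the form $y\mapsto\Phi_k(y-a)+a$. So shifting $y_i$ by $\zeta$ changes $Y_i$ by $\zeta+O(h\|\zeta\|)$. The hypotheses of Lemma B.1(ii) now hold with $\rho\asymp h^{2s+K}$. The resulting error is $O(\rho Q/\sqrt n)$, as required. ∎

## C Proof of Theorem 4.3

Notation introduced in this appendix is local to it. Translate so that $Z_0=0$. Put $n=\lfloor(d-1)/2\rfloor$ and $\pi=e^{-n/8}$. We may assume $n\ge\max(2K,24)$. We work in $\mathbb R^{2n+1}$ and ignore any remaining coordinate.

### C.1 Gaussian Matrices

Let $\mathcal G$ be the law of an $n\times(n+1)$ matrix with independent $\mathcal N(0,1/n)$ entries. We use two facts.

**(G1)** We have $\mathcal G(\|W\|>3)\le\pi$.

Indeed, the norm of a standard Gaussian $n\times n'$ matrix exceeds $\sqrt n+\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Take $t=\sqrt n/2$.

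**(G2)** Let $g\sim\mathcal N(0,I_n/n)$, let $P$ be an orthogonal projection of rank at least $n/2$, and let $a$ be fixed. Then $\Pr(\|P(g-a)\|\le\frac13)\le\pi$.

Indeed, this probability is at most $e^{n/9}\,\mathbb Ee^{-n\|P(g-a)\|^2}\le e^{n/9}3^{-n/4}\le\pi$.

Let $\mu$ be $\mathcal G$ conditioned on $\|W\|\le6$. Probabilities under $\mu$ are at most twice those under $\mathcal G$. Write $\xi(x)=(1,x)\in\mathbb R^{n+1}$. For $0<\varepsilon\le1/14$, set $\delta_k=\frac12(\varepsilon/6)^k$.

**Lemma C.1.** *Let $\|a\|\le1$ and $W\sim\mu$, and let $x^*$ solve $x^*=a+\varepsilon W\xi(x^*)$. Suppose points $q_1,\dots,q_K$ are chosen so that $q_l$ is a function of $W\xi(q_1),\dots,W\xi(q_{l-1})$. With probability at least $1-2K\pi$,*

$$\operatorname{dist}\big(\xi(x^*),\operatorname{span}\{\xi(q_1),\dots,\xi(q_k)\}\big)\ge\delta_k\qquad\text{for all }0\le k\le K.$$

*Proof.* The case $k=0$ is immediate. Put $A=[-a\ \ I]-\varepsilon W$. Then $A\xi(x^*)=0$ and $\|A\|\le2$.

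Orthonormalize the $\xi(q_l)$, inserting a new direction whenever one is linearly dependent on the earlier directions. This gives orthonormal vectors $o_1,\dots,o_K$, with $o_l$ determined by $Wo_1,\dots,Wo_{l-1}$. The space $O_k=\operatorname{span}(o_1,\dots,o_k)$ contains $\xi(q_1),\dots,\xi(q_k)$.

Under $\mathcal G$, the vector $Wo_l$ is $\mathcal N(0,I_n/n)$ given the past. By (G2), $Ao_l$ is at distance at least $\varepsilon/3$ from $\operatorname{span}(Ao_1,\dots,Ao_{l-1})$, except with probability $\pi$. Under $\mu$, all $K$ inequalities hold except with probability $2K\pi$.

On this event, the singular values of $A|_{O_k}$ have product at least $(\varepsilon/3)^k$, and each is at most $2$. The smallest is therefore at least $4\delta_k$.

Let $p$ be the projection of $\xi(x^*)$ onto $O_k$, and let $\delta=\|p-\xi(x^*)\|$. If $\delta\ge\frac12$, we are done. Otherwise $\|p\|\ge\frac12$, and

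$$2\delta_k\le\|Ap\|=\|A(p-\xi(x^*))\|\le2\delta.\qquad∎$$

### C.2 The Hard Fields

Write $z=h(x,x',x'')\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, and put $\varepsilon=\kappa h^s$. Choose a smooth $\psi$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Let $\chi(x)\in[0,1]$ be a fixed smooth function of $\|x\|^2$ that equals $1$ for $\|x\|\le1$ and $0$ for $\|x\|\ge2$. Define

$$v(z,t)=\varepsilon\sum_{i=1}^N\psi\Big(\frac{t-t_i}h\Big)\Big(\chi(x)W_i\xi(x),\ \ \chi(x)G_i\xi(x),\ \ g_i+b_i\varphi_i(x)\Big), \tag{C.1}$$

where $\|W_i\|,\|G_i\|\le6$ and $|g_i|,|b_i|\le1$.

The third component is zero until Section C.4. There, $\varphi_i$ and its derivatives of order below $s$ will be bounded and Lipschitz, uniformly in $n$. The summands have disjoint supports, and each differentiation costs a factor $O(1/h)$. Hence $v\in\mathcal F_s$ for a small constant $\kappa=\kappa(s,L)\le1/14$.

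Let $hx_i$ be the first component of $Z_i$, and put $\xi_i=\xi(x_i)$. Since $\|\chi W_i\xi\|\le6\sqrt5<14$, we have $\|x_i\|\le14\varepsilon N\le1$. Thus

$$x_i=x_{i-1}+\varepsilon W_i\xi_i,\qquad Z_N=\Big(hx_N,\ \ h\varepsilon\sum_iG_i\xi_i,\ \ h\varepsilon\sum_i\big(g_i+b_i\varphi_i(x_i)\big)\Big). \tag{C.2}$$

A query belongs to *slice $i$* if $|t-t_i|<h/2$. We denote its $x$-coordinate by $q$. For a run of an algorithm, define:

- $m_i$, the number of queries to slice $i$;
- $\Pi_i$, the orthogonal projection onto the span of the corresponding vectors $\xi(q)$;
- $D_i=\|(I-\Pi_i)\xi_i\|$.

Since $\sum_i m_i\le KN+j$, at least $(N-j)/(K+1)$ slices have $m_i\le K$.

**Lemma C.2.** *Let the $G_i\sim\mu$ be independent of each other and of all other randomness. Any algorithm with worst-case root-mean-square error $e$ satisfies*

$$e^2\ge\frac{h^2\varepsilon^2}{18}\;\mathbb E\sum_i\mathbf 1\{\|G_i\|\le3\}\,D_i^2.$$

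*Proof.* Condition on all other randomness and on the products $G_i\xi(q)$ at all queries made. This determines the output.

Under the product law $\mathcal G^{\otimes N}$, the matrices $G_i(I-\Pi_i)$ are conditionally independent, and each is distributed as $G'(I-\Pi_i)$ with $G'\sim\mathcal G$. This follows by induction over the queries, since each query reveals one matrix on at most one new orthogonal direction.

Passing to $\mu^{\otimes N}$ conditions each factor separately on $\|G_i\|\le6$, so independence is preserved. If $\|G_i\Pi_i\|\le3$, the conditioning event has probability at least $1-\pi$ by (G1).

Before this last conditioning, $G_i(I-\Pi_i)\xi_i$ is $\mathcal N(0,D_i^2I_n/n)$. Suppose $\|G_i\Pi_i\|\le3$ and $D_i>0$. By (G2), after the conditioning this vector lies within $D_i/3$ of any given point with probability at most $\pi/(1-\pi)\le\frac12$. The trace of its covariance is therefore at least $D_i^2/18$.

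The conditional mean squared error is at least the trace of the conditional covariance of the second component in (C.2). Sum over $i$, and note that $\|G_i\|\le3$ implies $\|G_i\Pi_i\|\le3$. ∎

### C.3 Proof of Part (a)

Draw the $W_i\sim\mu$ independently. Condition on all randomness except $W_i$. Then $x_{i-1}$ is fixed, and the answers depend on $W_i$ only through the products $W_i\xi(q)$ in slice $i$. Apply Lemma C.1, padding the list of queries if necessary. This gives

$$\Pr(m_i\le K,\ D_i<\delta_K)\le2K\pi.$$

For large $C$, the hypothesis on $d$ ensures that $(2K+1)\pi N\le H$, where $H=\frac{N-j}{2(K+1)}$.

**Randomized algorithms.** Draw the $G_i\sim\mu$ independently. Each has norm above $3$ with probability at most $\pi$. In expectation, at least $H$ slices therefore satisfy both $D_i\ge\delta_K$ and $\|G_i\|\le3$. Lemma C.2 gives

$$e\gtrsim h\varepsilon\delta_K\sqrt H\asymp\tau\sqrt{N-j}.$$

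**Deterministic algorithms.** Run the algorithm with all $G_i=0$. For some choice of the $W_i$, at least $H$ slices have $D_i\ge\delta_K$. Fix a unit vector $f\in\mathbb R^n$. On these slices, replace $G_i$ by

$$\pm f\,\big((I-\Pi_i)\xi_i\big)^{\!\top}/D_i,$$

using the same sign for all of them. Neither sign changes any answer. The two resulting values of $Z_N$ differ by at least $2h\varepsilon\delta_KH\asymp\tau(N-j)$. The algorithm errs by at least half this amount on one of the two fields. ∎

### C.4 Proof of Part (b)

Fix a small constant $c_0>0$. For $j>c_0N$, the claim follows from part (a). Let $j\le c_0N$, and suppose that some algorithm has error

$$e\le c\,h\varepsilon^{K+1}N/\sqrt j. \tag{C.3}$$

Since $h\varepsilon^{K+1}\asymp\tau$, it suffices to reach a contradiction for a small constant $c$.

Draw all $W_i,G_i\sim\mu$ independently. Let the $b_i\in\{-1,1\}$ be independent signs whose common mean is either $\theta$ or $-\theta$, where $\theta=1/(4\sqrt j)$.

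The two laws of $j$ such signs have relative entropy $j\theta\log\frac{1+\theta}{1-\theta}\le3j\theta^2$. By Pinsker's inequality, their total variation distance is below $\frac13$. Hence **no test that adaptively reads at most $j$ signs identifies the mean with probability at least $\frac34$ under both hypotheses**. We will construct such a test.

In each of the two cases below, we choose $g_i,\varphi_i$ and an event $\Omega$ such that, under both hypotheses,

$$\Pr(\Omega^c)\le\tfrac1{20},\qquad\text{and on }\Omega:\ \ \|G_i\|\le3\text{ for all }i,\quad D_i\ge\delta_{K-1}\text{ whenever }m_i<K. \tag{C.4}$$

**Case 1: $s=1$.** Take $g_i=0$ and $\varphi_i(x)=(R-\|x-x_i\|)_+$, with $R=\delta_K/2$. This is well defined because $x_i$ depends only on $W_1,\dots,W_i$. A query *touches* slice $i$ if it belongs to that slice and $\|q-x_i\|<R$. Only the answers to such queries depend on $b_i$.

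Let $\mathcal R_k$ be the run on the modified field with $b_i=0$ for all $i\ge k$. In $\mathcal R_k$, the answers depend on $W_k$ only through products in slice $k$. Let $E_k$ be the event that, in $\mathcal R_k$, some slice $i\ge k$ is touched by a query preceded by fewer than $K$ queries to slice $k$.

To bound $\Pr(E_k)$, condition on everything except $W_k$, and fix a position $l\le m$ in the run. Suppose the $l$th query $q$ lies in a slice $i\ge k$ and is preceded by fewer than $K$ queries to slice $k$. Apply the known maps $x\mapsto x-\varepsilon W_p\xi(x)$ to $q$, for $p=i,i-1,\dots,k+1$, and call the result $q'$. By (C.2),

$$\|q'-x_k\|\le(1+6\varepsilon)^N\|q-x_i\|\le2\|q-x_i\|.$$

The point $q'$ is determined by at most $K-1$ products with $W_k$, so it is an admissible next point in Lemma C.1. A touch would give $\|q'-x_k\|<\delta_K$, which has probability at most $2K\pi$. Summing over $l$ gives $\Pr(E_k)\le2K\pi m$.

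Outside $E_k$, the true run agrees with $\mathcal R_k$ up to and including the $K$th query to slice $k$. If there is no such query, the runs agree throughout.

Let $\Omega$ be the event that, for every $k$, the event $E_k$ fails, $\|G_k\|\le3$, and the conclusion of Lemma C.1 holds for slice $k$ in $\mathcal R_k$. Then

$$\Pr(\Omega^c)\le N(2Km+2K+1)\pi.$$

This gives (C.4) when $d\ge C\log N$. Moreover, on $\Omega$, every touched slice has $m_i\ge K+1$.

**Case 2: $K=1$ and $s\ge2$.** Let the $g_i$ be independent and uniform on $[-1,1]$. Let $a_i$ be the first column of $W_i$, and set $\varphi_i(x)=\chi(x)\langle a_i,x\rangle$. Let $q_i$ be the first query to slice $i$, with $q_i=0$ if there is none.

Both $q_i$ and $x_{i-1}$ are independent of $W_i$. Let $\Omega$ be the event that, for all $i$,

$$\|G_i\|\le3,\qquad\|a_i\|\ge\tfrac13,\qquad|\langle a_i,x_{i-1}\rangle|\le\tfrac\varepsilon{100},\qquad|\varphi_i(q_i)|\le\tfrac\varepsilon{100}.$$

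By (G1), (G2) and the Gaussian tail bound, $\Pr(\Omega^c)\lesssim Ne^{-c'n\varepsilon^2}$ for an absolute constant $c'>0$. Also, $D_i\ge1$ when $m_i=0$. Thus (C.4) holds for $d\ge CN^{2s}\log N$.

By (C.2),

$$\varphi_i(x_i)=\langle a_i,x_{i-1}\rangle+\varepsilon\|a_i\|^2+O(\varepsilon\|x_i\|),\qquad \|x_i\|\le h^{s-1}.$$

On $\Omega$, for large $N$, we therefore have

$$\varepsilon/20\le\varphi_i(x_i)-\varphi_i(q_i)\le40\varepsilon. \tag{C.5}$$

**Few slices receive extra queries.** In both cases, Lemma C.2, (C.3) and (C.4) give

$$\Pr(\Omega\text{ and some }m_i<K)\le\frac{18e^2}{(h\varepsilon\delta_{K-1})^2}\lesssim\frac{c^2(\varepsilon N)^2}{j}\le c^2.$$

For small $c$, with probability at least $\frac9{10}$, the event $\Omega$ holds and every $m_i\ge K$. In that event at most $j$ slices have $m_i>K$.

**The test.** The test draws the $W_i$, the $G_i$ and the algorithm's random seed. It then simulates the algorithm.

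- In Case 1, it reads $b_i$ when slice $i$ is first touched. Put $p_i=R$.
- In Case 2, it answers the first query to slice $i$ using a fresh uniform $\omega_i\in[-1,1]$ as the value of $g_i+b_i\varphi_i(q_i)$. This implicitly defines $g_i=\omega_i-b_i\varphi_i(q_i)$. It reads $b_i$ only at a second query to that slice. Put $p_i=\varphi_i(x_i)-\varphi_i(q_i)$.

The test aborts if it needs more than $j$ signs. In Case 2, it also aborts as soon as some $|\varphi_i(q_i)|>\varepsilon/100$, or if the run ends with an unqueried slice or a violation of (C.5).

The simulation is exact in Case 1. In Case 2, each $g_i$ generated before an abort is, given the past and the signs, uniform on an interval shifted by at most $\varepsilon/100$. Couple these variables successively with the true ones. The two experiments then agree until an abort, except with probability at most $N\varepsilon/200\le\frac1{20}$. In both cases, with probability at least $\frac{17}{20}$, the experiments agree and there is no abort.

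If it does not abort, the test knows the third component of $Z_N$ except for the term $h\varepsilon T$, where

$$T=\sum_{i\text{ unread}}b_ip_i,\qquad c_1\varepsilon^K\le p_i\le c_2\varepsilon^K,$$

and $c_1,c_2>0$ are constants. The test subtracts the known part from the third component of the algorithm's output. It reports the sign of the remainder.

Given everything the test has seen, the unread signs are independent with mean $\pm\theta$, and there are at least $N/2$ of them. By Chebyshev's inequality,

$$\pm T\ge c_1\theta N\varepsilon^K/4$$

except with probability $256c_2^2j/(c_1^2N)$. This is at most $\frac1{20}$ for small $c_0$.

By (C.3) and Markov's inequality, for small $c$, the error in the true experiment is below $h\varepsilon\cdot c_1\theta N\varepsilon^K/4$ except with probability $\frac1{20}$.

The test is therefore correct with probability at least $\frac34$ under both hypotheses. This is a contradiction. ∎

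## D Proof of Theorem 4.4

Put $K=\lfloor\beta\rfloor$ and $j=\lfloor\beta N\rfloor-KN$. Then $j\asymp N-j\asymp N$, so Theorem 4.3(a) gives both lower bounds in constant dimension. If $s=1$ or $K=1$, Theorem 4.2 gives dimension-free upper bounds.

It remains to prove the upper bounds for $s\ge2$, with constants that may depend on $d$ and $\beta$. We use the classical simplified Newton iteration with an extrapolated Jacobian.

Put $p=s(K+1)+1$. Divide the steps into $M\asymp N$ blocks of lengths between $B$ and $2B$, where $B>s$ is a constant chosen below.

**One block.** Suppose a block starts within distance $1$ of the true trajectory. Index its steps from $1$. Let $z_i$ be the exact inverse trajectory from its starting point $y_0$, and let $J_i$ be the Jacobians along it.

The *reference solver* applies $p$ fixed-point iterations at each step, starting from velocity zero. Its error throughout the block is $O(h^{p+1})$.

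Compute $y_1,\dots,y_s$ with the reference solver. Approximate $J_1,\dots,J_{s-1}$ by coordinate finite differences at the corresponding $y_i$, with increment $h^s$. These operations cost at most $C_0=sp+(d+1)(s-1)$ evaluations, independently of $B$.

Extrapolate $y_0,\dots,y_s$ by a polynomial of degree $s$, and the approximate Jacobians by a polynomial of degree $s-2$. The block has bounded length, so Lemma A.1 shows that the resulting predictions satisfy

$$x_i^0=z_i+O(h^{s+1}),\qquad\tilde J_i=J_i+O(h^{s-1}).$$

For each $i>s$, start at $x=x_i^0$ and apply $K$ times the update

$$x^+=x-(I-h\tilde J_i)^{-1}\big(x-y_{i-1}-hv(x,t_i)\big).$$

Call the result $y_i$. Since $z_i=z_{i-1}+hv(z_i,t_i)$,

$$(I-h\tilde J_i)(x^+-z_i)=y_{i-1}-z_{i-1}+h\big[v(x,t_i)-v(z_i,t_i)-\tilde J_i(x-z_i)\big].$$

As long as $\|x-z_i\|\lesssim h^{s+1}$, this gives

$$\|x^+-z_i\|\lesssim\|y_{i-1}-z_{i-1}\|+h^s\|x-z_i\|.$$

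Induction over the boundedly many iterations in the block yields $\|y_i-z_i\|\lesssim h^{s+1+Ks}=h^p$.

**All blocks.** Choose $B\ge2C_0/(\beta-K)$. The total cost is then at most $KN+(\beta-K)N/2$.

Apply Lemma B.1 with the exact block maps as $\Psi_i$, the block errors as $r_i$, and $\rho\asymp h^p$. Part (i) gives deterministic error

$$O(Mh^p)=O(h^{s(K+1)}).$$

For the randomized bound, take $Q=M$ and $n=\lfloor(\beta-K)M/(4p)\rfloor$. In each group, recompute one uniformly chosen block with the reference solver. This determines its error to within $O(h^{p+1})$, and we add the correction of Lemma B.1(ii). The extra cost is at most $2Bpn\le(\beta-K)N/2$, so the budget is respected. The root-mean-square error is

$$O(h^p\sqrt M)=O(h^{s(K+1)+1/2}).$$

In both algorithms, Lemma B.1(i) shows inductively that every block starts within $O(Mh^p)<1$ of the true trajectory. This justifies the assumption made for each block. ∎

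## E Limitations and Future Works

The results are worst-case statements for large $N$ and exact evaluations. We report no experiments, and the constants may be large for trained networks.

We use a uniform grid. If $v$ is also bounded, the upper bounds extend to a smooth schedule $t_i=\vartheta(ih)$ by applying them to the field $h^{-1}(\vartheta(t)-\vartheta(t-h))\,v(z,\vartheta(t))$.

For $s\ge2$ and non-integer $\beta>2$, Theorem 4.4 settles the exponent in fixed dimension. We do not determine the best dimension-free exponent in that range. For deterministic algorithms, Theorems 4.2 and 4.3 place it between $2s+\lfloor\beta\rfloor-1$ and $s\lceil\beta\rceil$.
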